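# On the Limits of Spectral Truncation: Exact Worst-case Rates without a Smooth Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated kernel-based method (TKM) removes the saturation effect of the standard kernel-based method (KM) when the excess risk is bounded below and above by multiples of the squared error. KM needs only the lower bound. We determine the price of weakening the upper bound, under a fixed design with eigenvalues of order $j^{-\alpha}$ and target-kernel alignment $\gamma\ge\frac12$. If the excess risk grows at least quadratically and at most like the $p$-th power of the error, $1\le p\le2$, then the worst-case squared error of the best-tuned TKM is of order
$$n^{-2\gamma_p\alpha/(2\gamma_p\alpha+1)},\qquad \gamma_p=\max\{\min\{\gamma,1\},\,p\gamma/2\}.$$
At $p=1$, saturation thus persists up to $\gamma=2$, and beyond that only half of the alignment is used. The lower bounds for $p<2$ use the check loss with heteroscedastic noise, and hold even if an oracle tunes TKM after seeing the data. The exponent is attained by the periodic spline kernel on a regular grid, with a target and a noise law that do not depend on $n$. In this example, removing the noise from some observations makes TKM polynomially worse whenever $\gamma>1$. The minimax rate does not depend on $p$, and is attained by using a power of the kernel matrix.

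## 1 Introduction

Kernel ridge regression cannot exploit arbitrarily strong alignment between the target and the kernel. With eigenvalues of order $j^{-\alpha}$ and alignment $\gamma$, the minimax rate is
$$\varphi_n(\gamma):=n^{-\frac{2\gamma\alpha}{2\gamma\alpha+1}},$$
but the rate of the ridge estimator stops at $\varphi_n(1)$ (Bauer et al., 2007; Li et al., 2023). Amini et al. (2022) showed that fitting only the leading eigenvectors of the kernel matrix restores $\varphi_n(\gamma)$. Wang et al. (2024) extended this to convex, locally Lipschitz losses, with quantile regression and margin-based classification as intended applications.

Their two upper bounds rest on different conditions. For KM, it suffices that the excess risk grows at least quadratically. For TKM, the excess risk must also grow *at most* quadratically. In quantile regression, the first condition amounts to a lower bound on the noise density and the second to an upper bound. The second therefore excludes responses that are very concentrated at the target quantile, such as exact measurements. These observations are unusually informative, so one might expect the condition to be an artifact of the proof.

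We show that it cannot be removed, and find the exact rate for a whole scale of weaker conditions.

### 1.1 Contributions

All results concern a fixed design, polynomial eigenvalue decay and quadratic growth of the risk. The exponent $p\in[1,2]$ measures the smoothness of the risk. The case $p=2$ is that of Wang et al. (2024), while $p=1$ holds automatically.

(i) We prove that TKM attains $\varphi_n(\gamma_p)$ for every convex, locally Lipschitz loss. Penalizing with a power of the kernel matrix attains $\varphi_n(\gamma)$ for every $p$.

(ii) Our main result is a lower bound for the check loss and the periodic spline kernel, for $p<2$ and $\gamma\ge1$. It holds simultaneously over all truncation levels and ridge parameters. It matches (i) up to constants if $\gamma<2/p$, and up to a factor $n^{o(1)}$ otherwise.

(iii) For $\gamma\ge2/p$, a second example, depending on $n$, removes the factor $n^{o(1)}$.

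Table 1: For $p<2$, the worst-case rate is $\varphi_n(\cdot)$ evaluated at the listed value.

| Alignment | KM | TKM | Minimax |
|---|---|---|---|
| $\frac12\le\gamma\le1$ | $\gamma$ | $\gamma$ | $\gamma$ |
| $1<\gamma\le2/p$ | $1$ | $1$ | $\gamma$ |
| $\gamma>2/p$ | $1$ | $p\gamma/2$ | $\gamma$ |

### 1.2 Related Work

The closest work is Wang et al. (2024), whose framework we adopt. Amini et al. (2022) obtained two-sided bounds for TKM under the squared loss, and Huang et al. (2025) give alignment-sensitive minimax rates for spectral algorithms. Kalogridis (2026) treats kernel M-estimators with non-smooth losses, assuming that the expected score is differentiable at the target.

In quantile regression, a one-sided condition on the noise suffices for calibration inequalities (Steinwart & Christmann, 2011) and for nearly minimax trend filtering (Madrid Padilla & Chatterjee, 2022). The theory of series estimators in Belloni et al. (2019) also bounds the density from above. Shen et al. (2021, Lemmas 3 and 4) note that the approximation error enters risk bounds linearly in general, and quadratically under a smoothness condition. Our upper bound uses the same observation. We know of no earlier result showing that the linear term is really incurred in squared error, under every tuning.

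Birgé & Massart (1993) showed that minimum contrast estimators can be suboptimal over very large classes. The classes here are small, and the cause is different. Our main proof borrows from $L^1$ approximation theory the idea of testing a residual against a function with the same sign changes (see Pinkus, 1989).

## 2 Preliminaries

**Background on RKHS.** Let $x_1,\dots,x_n$ be fixed and let $K$ be a kernel with $K(x,x)\le\kappa^2$. We identify a function with its values at the design points, and write $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$. The matrix $\mathbf K=\{K(x_i,x_j)/n\}$ is assumed positive definite. Its eigenvalues are $\mu_1\ge\dots\ge\mu_n$, with eigenvectors $\psi_1,\dots,\psi_n$ orthonormal for $\langle\cdot,\cdot\rangle_n$.

The least squared RKHS norm of a function with values $f$ is $\|f\|_K^2=\langle f,\mathbf K^{-1}f\rangle_n$, and $\max_i|f(x_i)|\le\kappa\|f\|_K$. Put $\mathcal H_r=\operatorname{span}\{\psi_1,\dots,\psi_r\}$.

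**Problem setup.** The responses $Y_i$ are independent. The loss $L(y,t)$ is convex in $t$, and Lipschitz in $t$ on bounded intervals, uniformly in $y$. Let $\widehat{\mathcal E}(f)=\frac1n\sum_iL(Y_i,f(x_i))$ and $\mathcal E=\mathbb E\widehat{\mathcal E}$. The target $f^*$ minimizes $\mathcal E$, and its alignment scores are $\xi_j^*=\langle f^*,\psi_j\rangle_n$. For $r\in[n]$ and $\lambda\ge0$, TKM is any
$$\widehat f_{\lambda,r}\in\operatorname*{argmin}_{f\in\mathcal H_r}\big\{\widehat{\mathcal E}(f)+\lambda\|f\|_K^2\big\}.$$
KM is the case $r=n$. Positive constants $c,C$ may change from line to line, and never depend on $n$, $r$ or $\lambda$.

## 3 Kernel-based Methods without a Smooth Risk

### 3.1 Technical Assumptions

All constants in the assumptions are independent of $n$.

**Assumption 3.1.** For each $b>0$ there is $c_b>0$ such that $\mathcal E(f)-\mathcal E(f^*)\ge c_b\|f-f^*\|_n^2$ whenever $\|f\|_K\le b$.

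**Assumption 3.2.** For a given $p\in[1,2]$ and each $b>0$, there is $C_b$ such that $\mathcal E(f)-\mathcal E(f^*)\le C_b\|f-f^*\|_n^p$ whenever $\|f\|_K\le b$.

**Assumption 3.3.** For some $\alpha>1$, $\gamma\ge\frac12$ and $u>0$, we have $\mu_j\asymp j^{-\alpha}$ and $\sum_j\xi_j^{*2}\mu_j^{-2\gamma}\le u^2$.

Wang et al. (2024) state the first two conditions, with $p=2$, on a $\|\cdot\|_n$-ball, but use them only for functions of bounded RKHS norm. Some such restriction is needed for a globally Lipschitz loss. Indeed, changing one value of $f^*$ by $t\sqrt n$ gives squared error $t^2$ and excess risk $O(t/\sqrt n)$.

Given Assumption 3.3, Lipschitz continuity yields Assumption 3.2 with $p=1$. For the check loss, Assumption 3.2 holds if the conditional distribution functions are uniformly Hölder of order $p-1$ at the quantile. For the hinge loss, the conditional risk is piecewise linear, so Assumptions 3.1 and 3.2 can hold together only with $p=1$.

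### 3.2 The Upper Bounds

For comparison with TKM, define
$$\widetilde f_\lambda=\operatorname*{argmin}_f\big\{\widehat{\mathcal E}(f)+\lambda\langle f,\mathbf K^{-2\gamma}f\rangle_n\big\}.$$
This is KM with the kernel matrix $\mathbf K^{2\gamma}$, a familiar type of spectral transformation (Steinwart & Scovel, 2012; Zhai et al., 2024).

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold, and let $\gamma_p=\max\{\min\{\gamma,1\},p\gamma/2\}$. For suitable deterministic tuning parameters, the following hold with probability at least $1-1/n$ for all large $n$.*

*(a) $\max\{\|\widehat f_{\lambda,r}-f^*\|_n^2,\ \mathcal E(\widehat f_{\lambda,r})-\mathcal E(f^*)\}\le C\varphi_n(\gamma_p)$.*

*(b) $\max\{\|\widetilde f_\lambda-f^*\|_n^2,\ \mathcal E(\widetilde f_\lambda)-\mathcal E(f^*)\}\le C\varphi_n(\gamma)$.*

The proof, in Appendix A, is a standard localization argument. The question is whether the gap between (a) and (b) is real.

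## 4 Lower Bounds for the Truncated Kernel-based Method

In this section $L(y,t)=(y-t)(\tau-\mathbf 1\{y<t\})$ is the check loss, with any fixed $\tau\in(0,1)$.

### 4.1 The Lower Bound for the Spline Kernel

On the circle $\mathbb R/\mathbb Z$, take $x_i=i/n$ and
$$K_\alpha(x,x')=2+\sum_{k\ne0}|k|^{-\alpha}e^{2\pi\mathrm ik(x-x')}.$$
Let $U_1,\dots,U_n$ be independent and uniform on $(-\tau,1-\tau)$. Given a set $A$, the responses are
$$Y_i=f^*(x_i)+\varepsilon_i,\qquad
\varepsilon_i=\begin{cases}U_i,&x_i\notin A,\\ \operatorname{sign}(U_i)|U_i|^{1/(p-1)},&x_i\in A.\end{cases}\tag{1}$$
For $p=1$, the second line means $\varepsilon_i=0$. The noise is thus reduced on $A$, and removed there if $p=1$.

**Theorem 4.1.** *Let $\alpha>1$, $\gamma\ge1$ and $1\le p<2$. There are a function $f^*$ in the RKHS of $K_\alpha$ and a set $A$, neither depending on $n$, for which model (1) has the following properties.*

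*(a) Assumptions 3.1–3.3 hold. The squared norm of the projection of $f^*$ on the frequencies $\pm k$ is of order $k^{-2\gamma\alpha-1}(\log k)^{-2}$ for $2\le k\le n/2$.*

*(b) For each $\delta\in(0,1)$ there is $c>0$ such that, with probability tending to one, simultaneously for all $r\in[n]$, all $\lambda\ge0$ and all minimizers,*
$$\|\widehat f_{\lambda,r}-f^*\|_n^2\ge c\min\{n^{-\delta},\ \lambda^2+\Psi\},\qquad
\Psi=\begin{cases}r/n+r^{-p\gamma\alpha-\delta},&\lambda r^\alpha\le1,\\ \lambda^{-1/\alpha}/n,&\lambda r^\alpha>1.\end{cases}$$

The proof is in Appendix B. By (a), the target has the logarithmically corrected power-law spectrum considered by Wang et al. (2024). Its squared distance to $\mathcal H_r$ is $O(r^{-2\gamma\alpha})$, yet the fit incurs an error of nearly $r^{-p\gamma\alpha}$.

**Corollary 4.2.** *In the setting of Theorem 4.1, for each $\delta>0$ the following hold with probability tending to one.*

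*(a) If $\gamma<2/p$, then $\inf_{\lambda,r}\|\widehat f_{\lambda,r}-f^*\|_n^2\asymp\varphi_n(1)$. For KM, the same rate holds for every $\gamma\ge1$.*

*(b) If $\gamma\ge2/p$, then $cn^{-\delta}\varphi_n(p\gamma/2)\le\inf_{\lambda,r}\|\widehat f_{\lambda,r}-f^*\|_n^2\le C\varphi_n(p\gamma/2)$.*

*(c) $\inf_r\|\widehat f_{0,r}-f^*\|_n^2\ge cn^{-\delta}\varphi_n(p\gamma/2)$.*

*(d) If $\gamma>1$, $r\asymp n^{1/(2\gamma\alpha+1)}$ and $\lambda\asymp\varphi_n(\gamma)^{1/2}$, then $\|\widehat f_{\lambda,r}-f^*\|_n^2\ge cn^{-\delta}\varphi_n(\gamma)^{p/2}$.*

Part (c) concerns ordinary Fourier series quantile regression, which loses half of the Sobolev smoothness at $p=1$. Part (d) uses the tuning that is optimal for a smooth risk. At $p=1$ it gives an error larger than $n^{-1/2}$ for every $\gamma>1$, whereas KM attains $o(n^{-2/3})$.

**Less noise can hurt.** Keep the same $f^*$ and the same $U_i$, but replace $A$ by the empty set. Assumption 3.2 then holds with $p=2$, and TKM attains $\varphi_n(\gamma)$. Restoring $A$ only moves observations closer to the target. For $\gamma>1$, it makes even the oracle-tuned TKM polynomially worse.

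### 4.2 Sharpness up to Constants and the Minimax Rate

**Theorem 4.3.** *Let $\alpha>1$, $1\le p<2$ and $\gamma\ge2/p$. There is a sequence of uniformly bounded kernels, designs, targets and sets $A$ such that model (1) satisfies Assumptions 3.1–3.3 and*
$$\mathbb P\Big(\inf_{\lambda\ge0,\ r\in[n]}\|\widehat f_{\lambda,r}-f^*\|_n^2\ge c\,\varphi_n(p\gamma/2)\Big)\to1.$$

The proof is in Appendix C.

Under Gaussian noise, every estimator has squared error at least $c\varphi_n(\gamma)$, with probability bounded away from zero, for some target satisfying Assumption 3.3 (Wang et al., 2024, Theorem 4.4). Gaussian noise shifted to have $\tau$-quantile zero satisfies Assumptions 3.1 and 3.2 for every $p$. By Theorem 3.4(b), the minimax rate is therefore $\varphi_n(\gamma)$ for every $p$.

This shows that Theorem 3.4(a) is sharp when $\gamma\le1$ or $p=2$. Corollary 4.2(a) and Theorem 4.3 show that it is sharp in all remaining cases.

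## 5 Discussions and Conclusion

### 5.1 Comparison and Discussions

Our results are consistent with those of Wang et al. (2024), and show that their smoothness condition is necessary for their rate. The mechanism is simplest at $p=1$. Truncation leaves a residual of size $a\approx r^{-\gamma\alpha}$. On the exact observations, this residual costs about $a$. On the noisy observations, a displacement of size $t$ costs only about $t^2$. The estimator therefore accepts $t\approx\sqrt a$ in return for fitting the exact observations. The work in Theorem 4.1 is to show that trigonometric polynomials offer this exchange at every scale, and that no ridge parameter prevents it without a comparable cost.

The space $\mathcal H_r$ itself is adequate. Project $\widetilde f_\lambda$ on $\mathcal H_r$, with $r\asymp n^{1/(2\gamma\alpha+1)}$. By Theorem 3.4(b), the squared error is $O(\varphi_n(\gamma)+r^{-2\gamma\alpha})=O(\varphi_n(\gamma))$.

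### 5.2 Conclusion and Future Work

We have determined the worst-case rate of TKM for each order of smoothness $p\in[1,2]$ of the risk. The lower bounds rely on noise whose concentration varies with the covariate, and do not cover homoscedastic noise or the hinge loss. Random designs, the range $\gamma<\frac12$, and the exact subpolynomial factor for the spline kernel are also left open.

## Appendix

Appendix A proves the upper bounds, Appendix B proves Theorem 4.1 and Corollary 4.2, and Appendix C proves Theorem 4.3. Throughout, $\sigma=\gamma\alpha$ and $n$ is sufficiently large.

## A Proof of Theorem 3.4

Let $\eta=\min\{\gamma,1\}$. Since $\mu_j\le\kappa^2$, we may enlarge $u$ so that $\|f^*\|_K\le u$ and $\sum_j\xi_j^{*2}\mu_j^{-2\eta}\le u^2$.

Take weights $\nu_j=\mu_j$ or $\nu_j=\mu_j^{2\gamma}$. On $\mathcal H_r$, set $\|h\|_\nu^2=\sum_{j\le r}h_j^2/\nu_j$, where $h_j=\langle h,\psi_j\rangle_n$. Let $f_0$ be the projection of $f^*$ on $\mathcal H_r$, so that $\|f_0\|_\nu\le u$. Fix a constant $b$ such that $\|f\|_\nu\le5u$ implies $\|f\|_K\le b$. Define
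$$\|h\|_\lambda^2=\tfrac{c_b}2\|h\|_n^2+\lambda\|h\|_\nu^2,\qquad d=\sum_{j\le r}\frac{\nu_j}{\nu_j+\lambda},\qquad E_0=\mathcal E(f_0)-\mathcal E(f^*).$$

**Lemma A.1.** *There is a constant $C_1$ with the following property. Suppose that $\lambda,t>0$ satisfy*

1. *$t\le4u\sqrt\lambda$;*
2. *$4\lambda|\langle f_0,h\rangle_\nu|\le t\|h\|_\lambda$ for all $h\in\mathcal H_r$;*
3. *$t^2\ge C_1\{E_0+(d+\log n)/n\}$.*

*Then, with probability at least $1-1/n$, the minimizer of $\widehat{\mathcal E}+\lambda\|\cdot\|_\nu^2$ over $\mathcal H_r$ has excess risk at most $t^2$ and squared error at most $t^2/c_b$.*

*Proof of Theorem 3.4.* If $t=4u\sqrt\lambda$, condition 1 holds, and condition 2 follows from Cauchy–Schwarz. Let $C_2$ be a large constant.

For (b), take $\nu_j=\mu_j^{2\gamma}$, $r=n$, $\lambda=C_2\varphi_n(\gamma)$ and $t=4u\sqrt\lambda$. Condition 3 holds because $E_0=0$ and $d\le C\lambda^{-1/(2\sigma)}$.

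For (a), take $\nu_j=\mu_j$ and use the better of two choices. The first is $r=\lceil n^{1/(p\sigma+1)}\rceil$, $\lambda=C_2r/n$ and $t=4u\sqrt\lambda$. Here $d\le r$, and Assumptions 3.2 and 3.3 give $E_0\le Cr^{-p\sigma}$. The resulting rate is $\varphi_n(p\gamma/2)$.

The second is $r=n$. If $\gamma=\frac12$, it is covered by (b). Otherwise take $\lambda=n^{-\alpha/(2\eta\alpha+1)}$ and $t=C_2\lambda^\eta$. Condition 1 holds since $\eta>\frac12$, and condition 3 since $d/n\le C\lambda^{2\eta}$. Condition 2 follows from
$$\lambda|\langle f^*,h\rangle_K|\le u\lambda^\eta\Big(\sum_jh_j^2(\lambda/\mu_j)^{2-2\eta}\Big)^{1/2}\le u\lambda^\eta\Big(\sum_jh_j^2(1+\lambda/\mu_j)\Big)^{1/2}.$$
The resulting rate is $\varphi_n(\eta)$. $\square$

*Proof of Lemma A.1.* On the ball $\|h\|_\lambda\le t$, condition 1 gives $\|f_0+h\|_K\le b$. Let $Z$ be the supremum over this ball of
$$(\mathcal E-\widehat{\mathcal E})(f_0+h)-(\mathcal E-\widehat{\mathcal E})(f_0).$$
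Symmetrization, contraction and Cauchy–Schwarz give
$$\mathbb EZ\le Ct\Big(\frac1n\sum_{j\le r}\frac1{c_b/2+\lambda/\nu_j}\Big)^{1/2}\le Ct\sqrt{d/n}.$$
The functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26) states that $\mathbb P(Z\ge\mathbb EZ+x)\le e^{-nx^2/(4V)}$, where $V$ bounds the average squared range of the summands uniformly in $h$. The $i$-th range is at most $C|h(x_i)|$, so $V\le Ct^2$. For large $C_1$, it follows that $Z\le t^2/8$ with probability at least $1-1/n$, and also that $E_0\le t^2/8$.

Assumption 3.1 and $\|h\|_n^2\le2\|f_0+h-f^*\|_n^2+2\|f_0-f^*\|_n^2$ give
$$\mathcal E(f_0+h)-\mathcal E(f_0)\ge\tfrac{c_b}2\|h\|_n^2-2E_0.$$
When $\|h\|_\lambda=t$, the objective at $f_0+h$ thus exceeds its value at $f_0$ by at least $t^2-2E_0-Z-t^2/2>0$. By convexity, the minimizer lies in the ball. Comparing it with $f_0$ bounds its excess risk by $E_0+Z+t^2/2\le t^2$. Assumption 3.1 then bounds its error. $\square$

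## B Proof of Results for the Spline Kernel

Write $|x|$ for the distance to $0$ on the circle. Let $\mathcal F_kf$ be the $k$-th Fourier coefficient of $f$, and let $\mathcal F_k^nf=\sum_l\mathcal F_{k+ln}f$ be its discrete counterpart. Let $\mathcal T_m$ be the real trigonometric polynomials of degree at most $m$, and $P_m$ the $\langle\cdot,\cdot\rangle_n$-projection on them.

The matrix $\mathbf K$ is circulant. Its eigenvalue at frequency $k$, for $0<|k|\le n/2$, is $\mu_{[k]}=\sum_l|k+ln|^{-\alpha}\asymp|k|^{-\alpha}$. This sum is strictly convex in $k\in(0,n)$ and symmetric about $n/2$, so it strictly decreases on $(0,n/2]$. Also $\mu_{[0]}\asymp1$ and $\mu_{[0]}\ge2>\mu_{[1]}$. Hence $\mu_j\asymp j^{-\alpha}$ and, for any choice of eigenbasis,
$$\mathcal T_{\lfloor(r-1)/2\rfloor}\subset\mathcal H_r\subset\mathcal T_{\lfloor r/2\rfloor}.\tag{2}$$

### B.1 Construction and Proof of Theorem 4.1(a)

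**The base function.** Let $\chi$ be the convolution square of a nonzero, nonnegative, even, smooth function supported in $|x|\le\frac1{16}$. Then $\chi$ is supported in $|x|\le\frac18$, all $\mathcal F_k\chi$ are nonnegative, and $\mathcal F_0\chi>0$. Put
$$\Lambda_k=\frac{(1+|k|)^{-\sigma-1/2}}{\log(2+|k|)},\qquad h(x)=\chi(x)\sum_k\Lambda_ke^{2\pi\mathrm ikx}.$$
Since $\Lambda_{k-l}\le C(1+|l|)^{\sigma+3/2}\Lambda_k$, we have $\mathcal F_kh=\sum_l\Lambda_{k-l}\mathcal F_l\chi\asymp\Lambda_k$.

**The clusters.** Consider all positive integers $q$ for which
$$\beta=\beta_q:=\frac{(2-p)\sigma}{2q}\le\frac18.$$
Fix $\phi_q\in C_c^\infty(-2,2)$ with $\phi_q(t)=t^q$ on $[-1,1]$. For each power of two $R\ge R_q$, set
$$w=R^{-1-\beta},\qquad a=w^\sigma,\qquad B=\lfloor R^{1-2\beta}\rfloor.$$
Take the thresholds $R_q$ so large that $R^{2\beta}\ge8$ and $\sum_q\sum_RR^{-\beta}\le\frac12$. We can then assign to the pairs $(q,R)$ disjoint intervals in $[\frac14,\frac34]$, each made of $B$ consecutive half-open *cells* of length $R^{-1+\beta}$. The *cluster* of a cell with midpoint $z$ is $[z-w,z+w]$. Let $A$ be the union of all clusters.

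The Rudin–Shapiro signs $\varsigma_j\in\{\pm1\}$ satisfy $|\sum_{j\le B}\varsigma_je^{\mathrm ijt}|\le5\sqrt B$ for all $B$ and $t$ (Rudin, 1959). With $z_1<\dots<z_B$ the midpoints belonging to $(q,R)$, define
$$f_{q,R}(x)=a\sum_{j\le B}\varsigma_j\phi_q\Big(\frac{x-z_j}w\Big),\qquad f^*=h+\sum_{q,R}f_{q,R}.$$
Each bump is supported inside its own cell.

**Alignment.** The midpoints are equally spaced, and the Fourier transform of $\phi_q$ decays rapidly. Therefore
$$|\mathcal F_kf_{q,R}|\le C_q(Bw)^{1/2}w^{\sigma+1/2}(1+|k|w)^{-\sigma-3/2}\le C_q'R^{-3\beta/2}(\log R)\Lambda_k.$$
The last step uses $w(1+|k|)\le1+|k|w$ and $\log(2+|k|)\le C(1+|k|w)\log(1/w)$.

Enlarge the $R_q$ so that $\sum_{q,R}|\mathcal F_kf_{q,R}|\le\frac12\mathcal F_kh$ for all $k$. The series for $f^*$ then converges uniformly, and $f^*$ lies in the RKHS. Since $\sum_l\Lambda_{k+ln}\le C\Lambda_k$ for $|k|\le n/2$,
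$$c\Lambda_k\le\operatorname{Re}\mathcal F_k^nf^*\le|\mathcal F_k^nf^*|\le C\Lambda_k\qquad(|k|\le n/2).\tag{3}$$
This proves Assumption 3.3 and the claim about the spectrum. As $\gamma\ge1$, it also gives $\|\mathbf K^{-1}f^*\|_n\le C$.

**The risk.** If $F_i$ is the distribution function of $\varepsilon_i$, then
$$\mathcal E(f)-\mathcal E(f^*)=\frac1n\sum_i\int_0^{f(x_i)-f^*(x_i)}(F_i(t)-\tau)\,dt.$$
For $t\ne0$, model (1) gives
$$\min\{|t|,\tau,1-\tau\}\le\operatorname{sign}(t)(F_i(t)-\tau)\le|t|^{p-1}.$$
The left inequality gives Assumption 3.1, since $f-f^*$ is uniformly bounded when $\|f\|_K\le b$. The right inequality and Jensen's inequality give Assumption 3.2. $\square$

### B.2 Error Analysis

**An auxiliary event.** The variables $\zeta_i=\mathbf 1\{U_i<0\}-\tau$ are independent and centered. Let $\mathcal V$ be the event on which the following hold.

- **(V1)** For every set $J$ of consecutive indices and every interval $I\subset[-\tau,1-\tau]$,
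$$\tfrac12|J||I|-C\log n\le\#\{i\in J:U_i\in I\}\le2|J||I|+C\log n.$$
- **(V2)** $|\langle\zeta,\chi\rangle_n|\le n^{-1/2}\log n$.
- **(V3)** $\|P_m\zeta\|_n^2\le Cm/n$ and $\|P_m(\chi\zeta)\|_n^2\ge cm/n$ for all $\log n\le m\le n/4$.

Then $\mathbb P(\mathcal V)\to1$. For (V1), apply Bernstein's inequality and a union bound to intervals with endpoints in $-\tau+\mathbb Z/n$, and round the endpoints of a general interval. Chebyshev's inequality gives (V2).

Each quantity in (V3) equals $\zeta^\top G\zeta/n$ for a symmetric $G$ with $\operatorname{tr}G\asymp m$ and $\|G\|_F^2\le Cm$. Here we use that $P_m$ is a projection with constant diagonal. Since $\operatorname{Var}(\zeta^\top G\zeta)\le2\|G\|_F^2$, the bounds fail at a given $m$ with probability $O(1/m)$. Sum this over the powers of two in $[\frac12\log n,\frac n2)$, and use monotonicity in $m$.

**Optimality conditions.** Fix $r$, $\lambda$ and a minimizer $g=\widehat f_{\lambda,r}$. Put
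$$\Delta=g-f^*,\qquad\Delta_i=\Delta(x_i),\qquad D=\|\Delta\|_n,\qquad M=\min\{r,\max\{1,\lambda^{-1/\alpha}\}\}.$$
There is a subgradient $s\in\mathbb R^n$ such that
$$\mathbf 1\{\varepsilon_i<\Delta_i\}-\tau\le s_i\le\mathbf 1\{\varepsilon_i\le\Delta_i\}-\tau,\tag{4}$$
$$\langle s,v\rangle_n+2\lambda\langle\mathbf K^{-1}g,v\rangle_n=0\qquad\text{for all }v\in\mathcal H_r.\tag{5}$$
Taking $v=\mathbf K^{-1}g$ gives $\lambda\|\mathbf K^{-1}g\|_n\le1$. If $\lambda\le1$, then $\lambda M^\alpha\le1$. In that case every $v\in\mathcal H_r$ of degree at most $M$ satisfies
$$|\langle s,v\rangle_n|=2\lambda\big|\langle\mathbf K^{-1}f^*,v\rangle_n+\langle\Delta,\mathbf K^{-1}v\rangle_n\big|\le C(\lambda+D)\|v\|_n.\tag{6}$$
Finally, let $(\nabla v)_i=v_{i+1}-v_i$, with cyclic indices. This operator multiplies frequency $k$ by a number of modulus at most $2\pi|k|/n$.

### B.3 Proof of Theorem 4.1(b)

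In the next three lemmas, **assume that $\mathcal V$ holds and that $D^2\le n^{-\delta}$.** Their proofs are deterministic, so they apply to all $r$, $\lambda$ and minimizers at once.

**Lemma B.1.** *Let $\nu=\frac{\delta(\alpha-1)}{24(\alpha+1)}$ and $\Gamma=D+n^{-\nu}\sqrt{M/n}$. For every $v\in\mathbb R^n$,*
$$\frac1n\sum_{x_i\notin A}|s_i-\zeta_i||v_i|\le C\Gamma\Big(\|v\|_n+\frac nM\|\nabla v\|_n\Big).$$

**Lemma B.2.** *Let $\theta=\frac\delta{4(\sigma+1)}$. Then $r\ge n^\theta$ and $\lambda+\sqrt{M/n}\le CD$.*

**Lemma B.3.** *If $\lambda r^\alpha\le1$, then $D^2\ge cr^{-p\sigma-\delta}$.*

The proofs of the first two lemmas use nothing about $A$ except that $A\subset[\frac14,\frac34]$.

*Proof of Theorem 4.1(b).* Work on $\mathcal V$. If $D^2>n^{-\delta}$, there is nothing to prove. Otherwise Lemma B.2 gives $D^2\ge c(\lambda^2+M/n)$. If $\lambda r^\alpha>1$, then $M\ge\lambda^{-1/\alpha}$. If $\lambda r^\alpha\le1$, then $M=r$, and Lemma B.3 supplies the remaining term. $\square$

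#### B.3.1 Proof of Lemma B.1

For $x_i\notin A$, (4) gives $|s_i-\zeta_i|\le\mathbf 1\{|U_i|\le|\Delta_i|\}$.

*Case (i): $M\ge n^{1-\delta/4}$.* If $|U_i|\le|\Delta_i|$, then $|U_i|\le n^{-\delta/3}$ or $|\Delta_i|>n^{-\delta/3}$. By (V1) and $D^2\le n^{-\delta}$, there are at most $Cn^{1-\delta/3}$ such indices. Cauchy–Schwarz bounds the sum by
$$Cn^{-\delta/6}\|v\|_n\le Cn^{-\delta/24}\sqrt{M/n}\,\|v\|_n.$$

*Case (ii): $M<n^{1-\delta/4}$.* Let $\ell=\lfloor(n/M)^{\alpha/(\alpha+1)}\rfloor$, so that $\ell\le n/M$. Partition $[n]$ into blocks $J$ of consecutive indices, with $\ell\le|J|\le2\ell$. Let $v^\sharp$ equal $\max_{j\in J}|v_j|$ on each block $J$. Since $v_i^\sharp\le|v_i|+\sum_{j\in J}|(\nabla v)_j|$ for $i\in J$,
$$\|v^\sharp\|_n\le\|v\|_n+2\ell\|\nabla v\|_n.\tag{7}$$
Applying (V1) on each block, and then Cauchy–Schwarz, bounds the sum in the lemma by
$$C\big(\|\Delta^\sharp\|_n+\ell^{-1}\log n\big)\|v^\sharp\|_n.\tag{8}$$

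We next bound $\ell\|\nabla\Delta\|_n$. The frequencies $|k|\le n/\ell$ contribute at most $2\pi D$. For the others,
$$|k|\ell/n\le(|k|\ell/n)^\alpha\le C(\ell/n)^\alpha/\mu_{[k]}.$$
The high frequencies of $f^*$ thus contribute at most $C(\ell/n)^\alpha$. If $M=r$, then $g$ has no such frequencies. Otherwise $\|\mathbf K^{-1}g\|_n\le1/\lambda\le M^\alpha$. In both cases (7) gives $\|\Delta^\sharp\|_n\le CD+C(M\ell/n)^\alpha$. Consequently
$$\|\Delta^\sharp\|_n+\ell^{-1}\log n\le CD+C(M/n)^{\alpha/(\alpha+1)}\log n\le C\Gamma.$$
The last step uses $M/n<n^{-\delta/4}$ and $\frac\alpha{\alpha+1}-\frac12=\frac{\alpha-1}{2(\alpha+1)}$. Now combine (7) and (8). $\square$

#### B.3.2 Proof of Lemma B.2

If $r<n^\theta$, then (2) and (3) at $k=\lfloor r/2\rfloor+1$ give $D\ge cr^{-\sigma-1}\ge cn^{-\delta/4}$. This contradicts $D^2\le n^{-\delta}$, so $r\ge n^\theta$.

Let $\chi_m$ be the Fourier partial sum of $\chi$ of degree $m$. Since $\chi$ is smooth, $\|\chi-\chi_m\|_\infty\le1/n$ whenever $m$ exceeds a fixed positive power of $n$.

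**Bounding $\lambda$.** Take $m=\lfloor(r-1)/2\rfloor$. We have $\|\mathbf K^{-1}\chi_m\|_n\le C$, and (3) gives
$$\langle\mathbf K^{-1}f^*,\chi_m\rangle_n=\sum_{|k|\le m}\mu_{[k]}^{-1}(\operatorname{Re}\mathcal F_k^nf^*)\,\mathcal F_k\chi\ge c.$$
Hence $\langle\mathbf K^{-1}g,\chi_m\rangle_n\ge c-CD\ge c/2$. The function $\chi$ vanishes on $A$ and satisfies $n\|\nabla\chi\|_n\le C$. So (5), (V2) and Lemma B.1 yield
$$\lambda\le C\big(|\langle s-\zeta,\chi\rangle_n|+|\langle\zeta,\chi\rangle_n|+n^{-1}\big)\le C(\Gamma+n^{-1/2}\log n).\tag{9}$$
The right side decays polynomially in $n$. Thus $\lambda\le1$, and $M\ge n^{\theta'}$ for a constant $\theta'>0$.

**Bounding $M$.** Now take $m=\lfloor M/5\rfloor$ and $\psi=P_m(\chi\zeta)/\|P_m(\chi\zeta)\|_n$. By (V3),
$$\langle\zeta,\chi\psi\rangle_n\ge c\sqrt{M/n}.$$
The vector $\chi\psi$ vanishes on $A$, with $\|\chi\psi\|_n\le C$ and $\|\nabla(\chi\psi)\|_n\le CM/n$. Lemma B.1 therefore gives $|\langle s-\zeta,\chi\psi\rangle_n|\le C\Gamma$. Since $\chi_m\psi\in\mathcal T_{2m}\subset\mathcal H_r$, (6) gives $|\langle s,\chi\psi\rangle_n|\le C(\lambda+D)+1/n$.

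Combining these three bounds with (9),
$$\lambda+\sqrt{M/n}\le C\big(D+n^{-\nu}\sqrt{M/n}+n^{-1/2}\log n\big).$$
The last two terms are $o(\sqrt{M/n})$ and can be absorbed on the left. $\square$

#### B.3.3 Proof of Lemma B.3

Here $M=r$, and Lemma B.2 gives $n^\theta\le r\le Cn^{1-\delta}$. Fix $q$ so large that $2\beta(\sigma+3)\le\delta$. Constants may now depend on $q$.

Let $R$ be the power of two with $R\le\lfloor(r-1)/2\rfloor<2R$. Then $R\asymp r$ and $\mathcal T_R\subset\mathcal H_r\subset\mathcal T_{2R}$. For large $n$, we have $R\ge R_q$ and $6R<n$. Also $nw\to\infty$, because $\beta\le\delta/8$. We use only the $B$ cells of $(q,R)$, and regard $g$ as a trigonometric polynomial on the whole circle.

Since $aR^{\beta(q-1)}=R^{-p\sigma/2-\beta(\sigma+1)}$, the lemma is immediate unless
$$D\le c_1aR^{\beta(q-1)},\tag{10}$$
where $c_1$ is a small constant chosen below. Assume (10). Call a cell $Q$ *good* if $\|\Delta\mathbf 1_Q\|_n^2\le2D^2/B$. At least $B/2$ cells are good.

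**Step 1: the $q$-th derivative of the residual is large on good clusters.** Fix an even $\omega\in C_c^\infty(-2,2)$ with $0\le\omega\le1$ and $\omega=1$ on $[-1,1]$. Put $W_m(x)=\sum_k\omega(k/m)e^{2\pi\mathrm ikx}$. Poisson summation gives, for all $j$ and $N$,
$$|W_m^{(j)}(x)|\le C_{j,N}\,m^{j+1}(1+m|x|)^{-N}.\tag{11}$$
The grid integrates trigonometric polynomials of degree at most $6R$ exactly, so
$$g^{(q)}(x)=\frac1n\sum_ig(x_i)W_{2R}^{(q)}(x-x_i).$$

Let $x$ lie in the cluster of a good cell $Q$. For $x_i\notin Q$, we have $R|x-x_i|\ge R^\beta/4$. Since $\|g\|_n\le C$, (11) with large $N$ shows that these terms contribute at most $CR^qa$. By Cauchy–Schwarz and (11), the terms with $x_i\in Q$ contribute at most
$$CR^{q+1/2}\|g\mathbf 1_Q\|_n\le CR^{q+1/2}\big(D/\sqrt B+a\sqrt w\big)\le CR^q(R^\beta D+a).$$
By (10), it follows that $|g^{(q)}(x)|\le C(c_1+R^{-\beta q})aw^{-q}$. On the cluster, the $q$-th derivative of $f^*$ has modulus $q!\,aw^{-q}$. For small $c_1$ and large $n$, we conclude that
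$$|\Delta^{(q)}|\ge\tfrac12q!\,aw^{-q}\quad\text{on every good cluster.}\tag{12}$$

**Step 2: the residual has few zeros and is large on a subinterval.** By (12) and Rolle's theorem, $\Delta$ has at most $q$ zeros in a good cluster $[z-w,z+w]$.

Split the cluster into $2q+1$ intervals of length $w'=2w/(2q+1)$. In each of the $q+1$ odd-numbered closed intervals, pick a point $y_j$ minimizing $|\Delta|$. These points are at least $w'$ apart. The mean value theorem for divided differences gives
$$\tfrac12aw^{-q}\le\Big|\sum_j\frac{\Delta(y_j)}{\prod_{l\ne j}(y_j-y_l)}\Big|\le(q+1)(w')^{-q}\max_j|\Delta(y_j)|.$$
Hence $|\Delta|\ge ca$ throughout one of these intervals. Let $I_z$ be its middle third. Then $I_z$ has length $w'/3$ and lies at distance at least $w'/3$ from every zero of $\Delta$.

**Step 3: a band-limited function with the signs of the residual.** Let $t_1,\dots,t_k$, with $k\le q$, be the points inside the good cluster at which $\Delta$ changes sign. Define
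$$v_z(x)=\pm R^{-1}W_{R/4}(x-z)\prod_{l=1}^k\big\{R\sin2\pi(x-t_l)\big\}.$$
Its degree is at most $R/2+q\le R$. Since $Rw=R^{-\beta}\to0$, we have $W_{R/4}(x-z)\ge cR$ on the cluster. We can therefore choose the sign so that
$$v_z\Delta\ge0\ \text{ on }[z-w,z+w],\qquad|v_z|\ge c(Rw)^k\ge cR^{-\beta q}\ \text{ on }I_z.\tag{13}$$

Each factor in the product is at most $C(1+R|x-z|)$ in modulus. By (11), $|v_z(x)|\le C_N(1+R|x-z|)^{-N}$ for every $N$. As $R\ge cn^\theta$, a large $N$ gives $|v_z|\le n^{-2}$ outside the cell of $z$.

Let $v=\sum_zv_z\in\mathcal T_R$, summed over the good cells. Then $\|v\|_\infty\le C$. Moreover, $|v-v_z|\le1/n$ on the good cluster at $z$, and $|v|\le1/n$ on the rest of $A$.

**Step 4: testing the optimality condition.** Consider
$$S=\frac1n\sum_{x_i\in A}(s_i-\zeta_i)v(x_i)=\langle s,v\rangle_n-\langle\zeta,v\rangle_n-\frac1n\sum_{x_i\notin A}(s_i-\zeta_i)v(x_i).$$
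Bound the three terms on the right by (6), (V3) and Lemma B.1. With Lemma B.2, this gives
$$S\le C\big(\lambda+D+\sqrt{R/n}+\Gamma\big)\le CD.\tag{14}$$

For a lower bound, let $x_i\in A$ and $\Delta_i\ne0$. By (1) and (4), $(s_i-\zeta_i)\Delta_i\ge0$. Moreover, $|s_i-\zeta_i|=1$ if $U_i$ has the sign of $\Delta_i$ and $|U_i|<|\Delta_i|^{p-1}$. Both statements include the case $p=1$.

By (13), the terms $(s_i-\zeta_i)v_z(x_i)$ on a good cluster are thus nonnegative, except possibly at the zeros of $\Delta$. There are at most $q$ of these, and each term is at least $-C$.

The interval $I_z$ contains at least $cnw$ consecutive design points. On it, $\Delta$ has constant sign and $|\Delta|\ge ca$. By (V1), at least $cnwa^{p-1}-C\log n$ of these points have $|s_i-\zeta_i|=1$. Summing over the good cells,
$$S\ge cBw\,a^{p-1}R^{-\beta q}-C\frac{R\log n}n.\tag{15}$$

Since $R\le Cn^{1-\delta}$, we have $R\log n/n\le\sqrt{R/n}\le CD$. Also $Bw\asymp R^{-3\beta}$ and $\beta q=(2-p)\sigma/2$. Inequalities (14) and (15) now yield
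$$D\ge cR^{-3\beta-(1+\beta)(p-1)\sigma-(2-p)\sigma/2}\ge cR^{-p\sigma/2-\beta(\sigma+3)}\ge cr^{-(p\sigma+\delta)/2}.\qquad\square$$

### B.4 Proof of Corollary 4.2

It suffices to treat small $\delta$. For all $\lambda>0$ and $r\ge1$,
$$\lambda^2+\lambda^{-1/\alpha}/n\ge\varphi_n(1),\qquad r/n+r^{-p\sigma-\delta}\ge n^{-\frac{p\sigma+\delta}{p\sigma+\delta+1}}\ge n^{-\delta}\varphi_n(p\gamma/2).$$
Theorem 4.1 then gives the lower bounds in (b) and (c). For (a), choose $\delta$ with $p\sigma+\delta\le2\alpha$. For KM, note that $\Psi\ge1$ when $r=n$ and $\lambda n^\alpha\le1$. The upper bounds come from Theorem 3.4(a) and the choice $r=n$ in its proof.

In (d), $\lambda r^\alpha\to0$ because $\gamma>1$. The error is therefore at least $cr^{-p\sigma-\delta}\ge cn^{-\delta}\varphi_n(\gamma)^{p/2}$. $\square$

## C Proof of Theorem 4.3

Set
$$r_*=n^{1/(p\sigma+1)},\qquad a=r_*^{-\sigma},\qquad b=a^{1-p/2},$$
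so that $a^p=r_*/n=\varphi_n(p\gamma/2)$. Let $n_2=\lfloor n/3\rfloor$ and $n_1=n-2n_2$. The kernel matrix is block diagonal, with two blocks.

**The first block** is the normalized spline kernel matrix on $n_1$ grid points. It carries the target of Appendix B, and contains no point of $A$.

**The second block** consists of two groups $S_0$ and $S_1$ of $n_2$ points each, with $A=S_1$. Define the orthogonal vectors
$$v_1=\mathbf 1_{S_0}+b\mathbf 1_{S_1},\qquad v_2=\mathbf 1_{S_1}-b\mathbf 1_{S_0}.$$
The block has an eigenvalue in $[1,2]$ on $v_1$, one in $[r_*^{-\alpha},2r_*^{-\alpha}]$ on $v_2$, and one in $[n^{-\alpha},2n^{-\alpha}]$ on their orthogonal complement. Choose these to differ from all eigenvalues of the first block. The target on this block is $av_2$.

The diagonal of $n\mathbf K$ is bounded, and the merged eigenvalues satisfy $\mu_j\asymp j^{-\alpha}$. The second block adds at most $Ca^2r_*^{2\sigma}=C$ to the alignment sum. Assumptions 3.1 and 3.2 follow as in Appendix B.1.

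The blocks share no eigenvalue, so $\mathcal H_r$ and the objective split between them. The fit on the first block is TKM for the spline problem, with the same $\lambda$ and some rank $r_1$.

Suppose that some minimizer has squared error at most $c_0a^p$, for a small constant $c_0$. We derive a contradiction on an event of probability tending to one that does not depend on $(\lambda,r)$.

**The first block restricts the tuning.** Its normalized squared error is at most $3c_0a^p\le n_1^{-1/2}$, which in particular excludes $r_1=0$. On the event $\mathcal V$ for this block, Lemma B.2 with $\delta=\frac12$ gives
$$r_1\ge n_1^\theta,\qquad\lambda\le C\sqrt{c_0}\,r_*^{-p\sigma/2},\qquad\min\{r_1,\lambda^{-1/\alpha}\}\le Cc_0r_*.$$
Since $p\sigma\ge2\alpha$, a small $c_0$ gives $\lambda\le r_*^{-\alpha}$, and hence $r_1\le Cc_0r_*$.

For small $c_0$, the first omitted eigenvalue of this block thus exceeds $2r_*^{-\alpha}$. Its last retained eigenvalue is below $1$. So $v_1$ is the only eigenvector of the second block in $\mathcal H_r$.

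**The second block forces a large error.** The fit there is $\widehat t\,v_1$, where $\widehat t$ minimizes a convex function of one variable. Let $t_0=\tau a^{p/2}/4$ and $\Delta=t_0v_1-av_2$. Then $\Delta_i=t_0+ab$ on $S_0$, and $\Delta_i\le-a/2$ on $S_1$. The right derivative of the objective at $t_0$ is
$$\frac1n\sum_{i\in S_0\cup S_1}\big(\mathbf 1\{\varepsilon_i\le\Delta_i\}-\tau\big)v_{1,i}+2\lambda t_0\|v_1\|_K^2.$$
The last term is $o(a^{p/2})$, because $\lambda\le r_*^{-\alpha}$. The first term does not depend on $(\lambda,r)$. Its variance is at most $1/n=o(a^p)$, and its mean is at most
$$\frac{n_2}n\Big(t_0+ab-\frac\tau2ba^{p-1}\Big)=-\frac{n_2}n\Big(\frac\tau4-o(1)\Big)a^{p/2}.$$
By Chebyshev's inequality, the derivative is negative with probability tending to one, and then $\widehat t>t_0$. The points of $S_0$ alone contribute at least $(n_2/n)t_0^2\ge\tau^2a^p/64$ to the squared error. This is a contradiction once $c_0<\tau^2/64$. $\square$
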